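# The price of adapting confidence intervals to individual functions in convex parameter spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for linear functionals are studied in the Gaussian model with an arbitrary convex parameter space. The price of adaptation is the smallest factor within which one interval with guaranteed coverage can match the minimum expected length at every individual function. For each convex set of mean vectors, the worst-case price is determined up to absolute constants. It is $1+\sqrt J/z_\alpha$, where $J$ is the largest standardized covariance between the least squares fit and its residual. An explicit interval without tuning parameters attains this bound. For completely monotone regression $J$ has order $\log n$, and it is bounded when the decay rates are bounded. In the latter case every linear functional admits an interval that is nearly shortest at every function. For monotone regression the same statement fails by a power of $n$.

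## 1. Introduction

A nonparametric confidence interval must cover at every function that the model allows, but its length matters only at the function that generated the data. It is therefore natural to ask for a single interval that is, at each function, about as short as an interval designed for that function alone.

The question can be posed in the general framework of Donoho (1994). One observes
$$Y=Rf+\sigma Z,\qquad Z\sim N(0,I_n),\tag{1}$$
where $f$ belongs to a convex set $\mathcal F$, the map $R$ is linear and $\sigma$ is known. The target is a linear functional $Tf$. Regression is the case $Rf=(f(t_1),\dots,f(t_n))$. Inverse problems and partially identified models are also included.

The minimax theory for (1) is complete up to constants: affine estimators give nearly optimal intervals for every $\mathcal F$ and $T$. Adaptation is more delicate. Low (1997) showed that coverage over a smoothness class prevents an interval from shortening at smoother functions. Cai and Low (2004) and Armstrong and Kolesár (2018) determined the best length on a prescribed subclass. The procedures of Cai and Low (2004) and Kwon and Kwon (2020) serve several subclasses at once, but for nonnested subclasses their bounds grow with the number of subclasses. Under shape constraints, adaptive bands were constructed by Dümbgen (2003) and Datta, Mukherjee and Sen (2024).

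The strongest form of adaptation is due to Cai, Low and Xia (2013). For the value at a point of a monotone or convex function, they constructed one interval whose expected length is within a constant factor of the best possible at *every* function. Cai, Chen and Zhu (2024) obtained such results for the minimum and minimizer of a convex function. These constructions are tailored to the class and to the functional. The lower bound of Cai, Low and Xia holds for all convex classes, which raises the question of what property of a model makes it attainable.

This paper answers that question in the worst case over functionals. Let $K$ be the closure of $R\mathcal F$, and let $\hat\theta$ be the least squares projection of $Y$ on $K$. Put
$$\Delta(\theta,\sigma)=\frac1{\sigma^2}\sum_{i=1}^n\operatorname{Cov}_\theta(\hat\theta_i,\,Y_i-\hat\theta_i),\qquad J(K)=\sup_{\theta\in K,\ \sigma>0}\Delta(\theta,\sigma).\tag{2}$$
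In a linear model the fit and the residual are uncorrelated, so that $J=0$. Let $\mathcal P_\alpha(K)$ be the largest price of adaptation to individual functions among all problems (1) with mean set $K$. We prove that
$$\mathcal P_\alpha(K)\asymp 1+\frac{\sqrt{J(K)}}{z_\alpha}.\tag{3}$$
The constants do not depend on $K$, on $n$ or on $\alpha\le0.2$. Thus a family of mean sets guarantees adaptation for all linear functionals if and only if the covariance between fit and residual stays bounded.

The two halves of (3) use different ideas. For the lower bound, the law of the least squares fit is thinned at many scales, with the help of the majorizing measure theorem. The result is a prior on easy parameters that cannot be distinguished from a prior on hard ones. For the upper bound, we show that every affine function that is nonnegative on $K$ takes comparable values at $\theta$ and at $\hat\theta$, up to an error governed by $\Delta$. An interval optimized for $\hat\theta$ is then nearly optimal for $\theta$, even when $\|\hat\theta-\theta\|$ is much larger than $\sigma$.

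Section 2 defines the price and gives the lower bound. Section 3 constructs and analyzes the interval. Section 4 treats monotone and completely monotone regression, and Section 5 discusses the scope of the results. Section 6 contains the proofs.

## 2. Benchmark and lower bound on the price of adaptation

Throughout, $0<\alpha\le0.2$, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C,C_0,\dots$ denote positive absolute constants. Intervals may be randomized, and an empty interval has length zero.

### 2.1. Benchmark and lower bound

Let $\mathcal I_\alpha$ be the collection of intervals that cover $Tf$ with probability at least $1-\alpha$ for all $f\in\mathcal F$. Write $L(CI)$ for length. Following Cai, Low and Xia (2013), define the benchmark and the local modulus of continuity by
$$L^*_\alpha(f)=\inf_{CI\in\mathcal I_\alpha}E_fL(CI),\qquad \omega(\varepsilon,f)=\sup\{|Tg-Tf|:g\in\mathcal F,\ \|Rg-Rf\|\le\varepsilon\}.$$
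Convexity gives $\omega(t\varepsilon,f)\le t\,\omega(\varepsilon,f)$ for $t\ge1$. We use the following form of their lower bound:
$$L^*_\alpha(f)\ge\tfrac12\,\omega(z_\alpha\sigma,f).\tag{4}$$
Indeed, if $\|Rg-Rf\|\le z_\alpha\sigma$, the Neyman–Pearson lemma gives $P_f(Tg\in CI)\ge1/2$. Integration along the segment from $f$ to $g$, as in Pratt (1961), yields (4).

We exclude the trivial cases in which $T$ is constant on $\mathcal F$ or $\omega$ is infinite. The *price of adaptation* of the problem $(\mathcal F,R,T,\sigma)$ is
$$\inf_{CI\in\mathcal I_\alpha}\ \sup_{f\in\mathcal F}\ \frac{E_fL(CI)}{L^*_\alpha(f)}.$$
For a nonempty closed convex $K\subset\mathbb R^n$, let $\mathcal P_\alpha(K)$ be the supremum of this price over all problems with $\overline{R\mathcal F}=K$. If $K$ is a cone, as it is for the usual shape constraints, then by scaling $\sigma$ may be held fixed both here and in (2).

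**Theorem 1.** *For every nonempty closed convex set $K\subset\mathbb R^n$,*
$$\mathcal P_\alpha(K)\ge c\Big(1+\frac{\sqrt{J(K)}}{z_\alpha}\Big).$$

The problem constructed in the proof has $\mathcal F=\{(\theta,t):\theta\in K,\ 0\le t\le\chi(\theta)\}$ for a concave function $\chi$, with $R(\theta,t)=\theta$ and $T(\theta,t)=t$.

### 2.2. Examples

**Example 1.** Lemma 3 below shows that $0\le J(K)\le n/4$. For an affine subspace of any dimension, $J=0$. At the apex of a cone the fit is orthogonal to the residual, so
$$\Delta(0,\sigma)=\|E\,\Pi_KZ\|^2,$$
where $\Pi_K$ denotes projection. For an orthant this equals $n/(2\pi)$. The vector $E\,\Pi_KZ$ also appears in the work of Goldstein, Nourdin and Peccati (2017) on conic intrinsic volumes and of Wei, Wainwright and Guntuboyina (2019) on cone testing.

**Example 2.** Let $K$ consist of the vectors with nonnegative differences of order $k$. The cases $k=1,2$ correspond to equispaced monotone and convex regression. Choose $m=\lfloor n/(k+1)\rfloor$ constraints with disjoint supports, and a point $\theta$ at which exactly these are active. The tangent cone at $\theta$ is the orthogonal product of an $m$-dimensional orthant and a subspace. Hence $\Delta(\theta,\sigma)\to m/(2\pi)$ as $\sigma\to0$, and $J(K)$ has order $n$ for fixed $k$.

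Section 4.2 gives pointed cones with nonempty interior in $\mathbb R^n$ for which $J$ is bounded independently of $n$.

## 3. Confidence procedure

### 3.1. Construction

As in Cai, Low and Xia (2013), the building blocks are pairs of estimators whose biases have opposite signs. A *bracket* is a pair $(\ell,u)$ of affine functions on $\mathbb R^n$ such that
$$\ell(Rg)\le Tg\le u(Rg)\qquad\text{for all }g\in\mathcal F.$$
Its cost at $\eta\in K$ and radius $\varepsilon>0$ is
$$\mathcal C_\varepsilon(\ell,u;\eta)=u(\eta)-\ell(\eta)+\varepsilon(\|\nabla u\|+\|\nabla\ell\|).$$
The next lemma is a version of the duality used by Donoho (1994) and Armstrong and Kolesár (2018).

**Lemma 1.** *For each $\eta\in K$ and $\varepsilon>0$ there is a bracket of minimum cost, which can be chosen measurably in $\eta$. At $\eta=Rf$ the minimum is at most $2\omega(\varepsilon,f)$.*

Draw an independent $Z'\sim N(0,I_n)$ and set $Y_1=Y+\sigma Z'$, $Y_2=Y-\sigma Z'$ and $s=\sqrt2\sigma$. Then $Y_1$ and $Y_2$ are independent $N(Rf,s^2I_n)$ vectors. Let $\hat\theta_1=\Pi_KY_1$.

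For $j\ge1$ put $r_j=2^jz_\alpha$, and let $(\ell_j,u_j)$ minimize $\mathcal C_{r_js}(\cdot\,;\hat\theta_1)$. Define
$$CI_j=\big[\ell_j(Y_2)-r_js\|\nabla\ell_j\|,\ u_j(Y_2)+r_js\|\nabla u_j\|\big],\qquad CI_*=\bigcap_{j\ge1}CI_j.\tag{5}$$
Each bracket solves a convex program, and no knowledge of $J$ is needed. Choosing an affine estimator from a pilot fit is a familiar device; see, for example, Ignatiadis and Wager (2022). The issue is how much length this choice costs at an individual function.

### 3.2. Analysis of the confidence interval

Write $\bar\Delta(\theta)=\sup_{\sigma\le t\le3\sigma}\Delta(\theta,t)$. The key property of the least squares fit is the following comparison.

**Lemma 2.** *Let $\theta=Rf$. There are nonnegative functions $\rho_1,\rho_2$ of $Y_1$, with $E\rho_i^2\le8\bar\Delta(\theta)$, such that every affine function $a$ that is nonnegative on $K$ satisfies*
$$a(\hat\theta_1)\le2a(\theta)+s\rho_1\|\nabla a\|,\qquad a(\theta)\le2a(\hat\theta_1)+s\rho_2\|\nabla a\|.$$

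The lemma holds for all $a$ simultaneously, so it applies to the gap $u-\ell$ of a bracket chosen from the data.

**Theorem 2.** *In every problem (1), the interval $CI_*$ belongs to $\mathcal I_\alpha$. For every $f\in\mathcal F$,*
$$E_fL(CI_*)\le180\,\omega\Big(\sigma\max\big\{z_\alpha,\bar\Delta(Rf)^{1/2}\big\},f\Big)\le360\max\Big\{1,\frac{\bar\Delta(Rf)^{1/2}}{z_\alpha}\Big\}L^*_\alpha(f).$$

Since $\bar\Delta\le J(K)$, Theorems 1 and 2 together give the main result.

**Corollary 1.** *For every $n$, every nonempty closed convex $K\subset\mathbb R^n$ and every $0<\alpha\le0.2$,*
$$c\Big(1+\frac{\sqrt{J(K)}}{z_\alpha}\Big)\le\mathcal P_\alpha(K)\le360\Big(1+\frac{\sqrt{J(K)}}{z_\alpha}\Big).$$

**Remark 1.** Randomization can be removed at a constant cost. Construct $CI_*$ at level $\alpha/3$ and take the convex hull of $\{t:P(t\in CI_*\mid Y)\ge2/3\}$. Markov's inequality gives coverage $1-\alpha$. Any two points of this set lie together in $CI_*$ with conditional probability at least $1/3$, so the expected length is at most tripled.

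## 4. Nonparametric regression

Consider now $Y_i=f(t_i)+\sigma Z_i$, with $t_i=i/n$ for $i=0,\dots,n-1$.

### 4.1. Monotone regression

By Example 2, the monotone mean set has the largest possible order of $J$. Adaptation can fail here even without the additional coordinate used in Theorem 1.

**Proposition 1.** *Let $\mathcal F$ be the class of nondecreasing functions, and let $n=l^4(2l+1)$ for an integer $l\ge2$. There is a set $I$ of indices such that the price of adaptation for*
$$Tf=\sum_{i\in I}\{f(t_{i+1})-f(t_i)\}$$
*is at least $c\,n^{1/10}/z_\alpha$.*

The theorem of Cai, Low and Xia for the value of a monotone function therefore does not extend to all linear functionals.

### 4.2. Completely monotone regression

The situation is different for many classes of positive mixtures. The relevant condition is a displacement equation, of the kind that Beckermann and Townsend (2017) use to bound singular values.

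**Theorem 3.** *Let $K$ be the convex cone generated by a compact set $\{k_\lambda\}\subset\mathbb R^n$ whose convex hull does not contain $0$. Suppose there are a subspace $V$ of dimension at most $m$, where $m\ge1$, a matrix $B$ with $\|B\|\le1$, and numbers $|\varphi_\lambda|\le1/2$ such that*
$$k_\lambda-\varphi_\lambda Bk_\lambda\in V\qquad\text{for all }\lambda.\tag{6}$$
*Then $J(K)\le Cm$.*

For $1\le\Lambda\le\infty$, let $\mathcal F_\Lambda$ consist of the functions $f(t)=\int e^{-ut}\,dG(u)$, where $G$ is a finite positive measure on $[0,\Lambda]\cap\mathbb R$. By Bernstein's theorem, $\mathcal F_\infty$ is the class of completely monotone functions that are continuous on $[0,\infty)$.

**Theorem 4.** (i) *Let $H$ be a real matrix with $H+H^\top$ positive semidefinite, let $e\ne0$, and let $0<a\le b<\infty$. The cone generated by $(\lambda I+H)^{-1}e$, $a\le\lambda\le b$, has $J\le C\{1+\log(b/a)\}$.*

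(ii) *The mean set of $\mathcal F_\Lambda$ satisfies $J\asymp\log(1+\min\{\Lambda,n\})$.*

For fixed $\Lambda$, the interval (5) is thus within a constant factor of the benchmark at every $f\in\mathcal F_\Lambda$, uniformly in $n$, $\sigma$ and $T$. This covers values, derivatives, extrapolations and the mass that $G$ assigns to any Borel set. Without a bound on the rates, the factor is at most $C\sqrt{\log(1+n)}$.

Taking $H$ diagonal in part (i) gives a constant factor for the Stieltjes functions $f(t)=\int_a^b(\lambda+t)^{-1}dG(\lambda)$, observed at any nonnegative design points.

## 5. Discussion

### 5.1. Particular functionals and noise levels

Corollary 1 describes what the mean set alone can guarantee. A particular functional may have a smaller price. Point evaluation of a monotone function is an example, so the results of Cai, Low and Xia are not special cases of (3). We do not characterize the price of each individual functional.

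When $K$ is not a cone, Theorem 1 selects an unfavorable noise level, and we do not determine the price at each fixed $\sigma$. Theorem 2 holds at every fixed $f$ and $\sigma$.

### 5.2. Identifiability and degrees of freedom

The functional in the proof of Theorem 1 is only partially identified, but this does not cause the lower bound. Append an observation $\delta t+\sigma Z_{n+1}$, so that $t$ becomes identified. The two laws that coincide in the last step of the proof then differ by an arbitrarily small amount as $\delta\to0$, and the bound persists.

By Stein's identity, $\Delta$ equals the degrees of freedom of the fit, in the sense of Meyer and Woodroofe (2000), minus its standardized total variance. Both terms can be very large. Only their difference enters the price.

## 6. Proofs

### 6.1. Projections of a Gaussian vector

Let $D$ be closed and convex with $0\in D$. Set
$$x_D(z)=\Pi_Dz,\qquad y_D(z)=z-x_D(z),\qquad \psi_D=\tfrac12\|y_D\|^2,\qquad U_D=\psi_D-\psi_{2D}.$$
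We use the following standard facts.

- The functions $\psi_D$ and $g_D(z)=\|z\|^2/2-\psi_D(z)$ are convex, with gradients $y_D$ and $x_D$.
- Both gradients are 1-Lipschitz. The Jacobian $\nabla x_D$ is almost everywhere symmetric, with eigenvalues in $[0,1]$.
- $\|x_D(z)-x_D(z')\|^2\le\langle x_D(z)-x_D(z'),z-z'\rangle$.
- $\langle v,y_D\rangle\le\langle x_D,y_D\rangle$ for $v\in D$. In particular, $\langle x_D,y_D\rangle\ge0$.

Write the Hermite expansion of the projection as
$$x_D(Z)=b_D+A_DZ+h_D(Z),$$
where $A_D=E\nabla x_D(Z)$ and $h_D$ contains the terms of degree at least two. Note that $b_D\in D$ and $Ey_D=-b_D$. Define
$$\Psi(D)=E\psi_D,\qquad\Gamma(D)=E\langle x_D,y_D\rangle,\qquad\Delta(D)=E\langle x_D-b_D,y_D\rangle=\Gamma(D)+\|b_D\|^2.$$
For $D=(K-\theta)/\sigma$ we have $\Delta(D)=\Delta(\theta,\sigma)$. Let $\mathcal D$ be the family of these sets, for $\theta\in K$ and $\sigma>0$. It is closed under dilation and under $D\mapsto D-v$ for $v\in D$.

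**Lemma 3.** *The following statements hold.*

(i) $E\|h_D\|^2\le\Delta(D)\le\operatorname{tr}A_D(I-A_D)\le2\Delta(D)$. *Moreover,*
$$\operatorname{tr}A_D=n-2\Psi(D)-\Gamma(D),\qquad \operatorname{Var}\langle v,x_D\rangle\le\langle v,A_Dv\rangle.$$

(ii) $0\le U_D\le\langle x_D,y_D\rangle\le2U_{D/2}$. *If $\xi$ is standard Gaussian on a subspace, then $\operatorname{Var}U_D(\xi)\le2EU_D(\xi)$.*

(iii) *For $t\ge1$,*
$$\tfrac12E\|x_D-x_{tD}\|^2\le\Psi(D)-\Psi(tD)=\int_1^t\Gamma(sD)\,\frac{ds}s.$$

(iv) $J(K)\le7\sup_{D\in\mathcal D}\Gamma(D)$.

*Proof.* (i) Put $\nu=E\|h_D\|^2$ and $\tau=\operatorname{tr}A_D(I-A_D)$. Stein's identity gives $E\langle x_D,Z\rangle=\operatorname{tr}A_D$, and hence $\Delta(D)=\tau-\nu$. In the expected squared gradient, Hermite terms are weighted by their degree. Therefore
$$\operatorname{tr}A_D^2+2\nu\le E\operatorname{tr}(\nabla x_D)^2\le\operatorname{tr}A_D.$$
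Thus $\nu\le\tau/2$, which proves the first assertion. The trace formula follows from $E\langle y_D,Z\rangle=2\Psi(D)+\Gamma(D)$. The variance bound follows from the Gaussian Poincaré inequality and $(\nabla x_D)^2\preceq\nabla x_D$.

(ii), (iii) The function $s\mapsto\psi_{sD}(z)$ is convex, because $\{(s,v):s>0,\ v\in sD\}$ is convex. Differentiating $\psi_{sD}(z)=s^2\psi_D(z/s)$ gives
$$s\,\frac{d}{ds}\psi_{sD}=-\langle x_{sD},y_{sD}\rangle.$$
The tangent inequality at $s=1$ proves the pointwise bounds in (ii), and integration proves the identity in (iii). Since $D\subset tD$, the projection inequality gives
$$\|x_D-x_{tD}\|^2\le2(\psi_D-\psi_{tD}).$$
This completes (iii). With $t=2$ it says that $\|\nabla U_D\|^2\le2U_D$, and the Poincaré inequality completes (ii).

(iv) Let $\Gamma^*$ be the supremum, and write $b=b_D$. The function $v\mapsto\Psi(D-v)$ is convex. Its gradient is 1-Lipschitz and equals $-b$ at zero. Since $D-b/4\supset(D-b)/4$,
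$$\Psi(D)-\tfrac14\|b\|^2\le\Psi(D-b/4)\le\Psi(D-b)+\Gamma^*\log4\le\Psi(D)-\tfrac12\|b\|^2+\Gamma^*\log4.$$
Hence $\|b\|^2\le6\Gamma^*$. ∎

### 6.2. Proof of Lemma 1

Let $\bar T(v)=\sup\{Tg:g\in\mathcal F,\ \|Rg-v\|\le\varepsilon\}$. This function is concave and is finite near each $\eta\in K$. Every bracket satisfies $u(\eta)+\varepsilon\|\nabla u\|\ge\bar T(\eta)$.

Let $w$ be the supergradient of $\bar T$ at $\eta$ of least norm, which is a measurable choice. For $g\in\mathcal F$ and $\|v-Rg\|\le\varepsilon$ we have $Tg\le\bar T(\eta)+\langle w,v-\eta\rangle$. Minimizing over $v$ shows that
$$u(\cdot)=\bar T(\eta)+\langle w,\cdot-\eta\rangle-\varepsilon\|w\|$$
is a valid upper function, and it attains equality. The same argument for $-T$ gives $\ell$. The minimum cost is therefore the oscillation of $T$ on $\{g:\|Rg-\eta\|\le\varepsilon\}$. ∎

### 6.3. Proof of Lemma 2

Let $D=(K-\theta)/s$ and $Z_1=(Y_1-\theta)/s$, so that $\hat\theta_1=\theta+sx_D(Z_1)$. Put
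$$\rho_1=\|x_D(Z_1)+x_D(-Z_1)\|,\qquad\rho_2=2\|x_D(Z_1)-x_{D/2}(Z_1)\|.$$
The linear Hermite term cancels in $\rho_1$. Lemma 3 therefore gives
$$E\rho_1^2\le4\|b_D\|^2+4E\|h_D\|^2\le8\bar\Delta(\theta),\qquad E\rho_2^2\le8\bar\Delta(\theta)\log2.$$
The points $\theta+sx_D(-Z_1)$ and $\theta+2sx_{D/2}(Z_1)$ belong to $K$. They lie at distance $s\rho_1$ from $2\theta-\hat\theta_1$ and at distance $s\rho_2$ from $2\hat\theta_1-\theta$, respectively. Nonnegativity of $a$ at these two points proves the two inequalities. ∎

### 6.4. A thinning lemma

The next lemma thins a Gaussian prior so that a prescribed Gaussian width is greatly reduced, while the law of a noisy observation hardly changes. It is a multiscale relative of the soft covering lemma of Wyner (1975).

**Lemma 4.** *For each $\delta>0$ there are $\sigma_\delta,C_\delta<\infty$ with the following property. Let $\xi$ have the standard Gaussian law $\mu$ on a subspace $V\subset\mathbb R^n$. Let $x:V\to\mathbb R^n$ be 1-Lipschitz, let $S$ be a Borel set with $\mu(S)\ge1/2$, and let $t:S\to V$ be Borel with $\|t\|\le\kappa$. Put $W=E\sup_{z\in S}\langle t(z),\xi\rangle$.*

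*Then there are a Borel set $S_0\subset S$ and a probability measure $\pi_0$ on $S_0$ such that:*

(a) *the laws of $x(\zeta)+\sigma_\delta Z$ under $\zeta\sim\pi_0$ and under $\zeta\sim\mu(\cdot\mid S)$, with $Z$ independent of $\zeta$, are within $\delta$ in total variation;*

(b) $E\sup_{z\in S_0}|\langle t(z),x(\xi)-Ex(\xi)\rangle|\le\delta W+C_\delta\kappa$.

We use two known results. For a finite set $\mathcal T\subset V$, define
$$\gamma_2(\mathcal T)=\inf\ \max_{t\in\mathcal T}\sum_{j\ge0}2^{j/2}\operatorname{diam}F_j(t).$$
The infimum is over successively finer partitions $\mathcal A_j$ of $\mathcal T$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$. Here $F_j(t)$ is the cell of $\mathcal A_j$ containing $t$. The majorizing measure theorem and the generic chaining bound [Talagrand (2014), Chapter 2] state that
$$\gamma_2(\mathcal T)\le CE\max_{t\in\mathcal T}\langle t,\xi\rangle,\qquad E\max_{s,t\in\mathcal T}|X_s-X_t|\le C\gamma_2(\mathcal T).\tag{7}$$
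The second inequality holds whenever $P(|X_s-X_t|\ge v)\le2\exp\{-v^2/(2\|s-t\|^2)\}$ for all $v>0$.

Next, the dual form of Talagrand's (1996) transportation inequality [Bobkov and Götze (1999)] states that, for bounded continuous $\phi$,
$$\int\exp\Big(\inf_{z'}\big\{\phi(z')+\tfrac12\|z-z'\|^2\big\}\Big)d\mu(z)\le\exp\int\phi\,d\mu.\tag{8}$$

*Proof of Lemma 4.* Let $k$ be a large integer depending only on $\delta$, and take $\sigma^2=\sigma_\delta^2=2^{k+2}$. Put $X=x(\xi)+\sigma Z$ and $\mathcal E\phi=E\{\phi(\xi)\mid X\}$.

*Step 1: hypercontractivity.* Let $g$ be bounded above and bounded below by a positive constant. Define
$$u(z)=\log Eg(x(z)+\sigma Z),\qquad v(z)=\log Eg^2(x(z)+\sigma Z).$$
Apply the Cauchy–Schwarz inequality with the Gaussian likelihood ratio, as in the Harnack inequality of Wang (1997). This gives
$$2u(z)\le v(z')+\|z-z'\|^2/\sigma^2.$$
By (8) with $\phi=\sigma^2v/2$, followed by Jensen's inequality, $\|e^u\|_{L_{\sigma^2}(\mu)}\le\|g(X)\|_2$. Approximation extends this to all $g\ge0$. Hölder's inequality and duality then yield, for every Borel set $F$,
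$$\|\mathcal E1_F\|_2\le\mu(F)^{1-1/\sigma^2}.\tag{9}$$

*Step 2: random thinning.* Replace $t$ by a Borel map that takes finitely many values, all in $t(S)$, and is uniformly within $\kappa/\sqrt n$ of $t$. This does not increase $W$. It changes the left side of (b) by at most $\kappa$, since $E\|x(\xi)-Ex(\xi)\|^2\le n$. Discard any level sets of measure zero.

Choose partitions $\mathcal A_j$ of $\mathcal T=t(S)$ for which the maximum in the definition of $\gamma_2$ is at most $CW$. We may assume that they consist of singletons from some level $j_1\ge2k$ onward. Identify each cell with its inverse image in $S$.

For $j\ge2k$ put $M_j=2^{2^{j-k}}$, and set $e_k=\sum_{j\ge2k}M_j^{-1/2}$. Then $e_k\to0$ as $k\to\infty$. For $F\in\mathcal A_j$, where $2k\le j\le j_1$, define
$$q(F)=\min\Big\{1,\ \min_{2k\le i\le j}M_i\,\mu(F^{(i)})\Big\},$$
where $F^{(i)}\in\mathcal A_i$ contains $F$. Regard the cells at level $2k$ as children of a retained root with $q=1$. Independently retain each child $F$ of a retained cell with probability $q(F)/q(\text{parent of }F)$. Then $F$ is retained with probability $q(F)$.

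Let $S_0$ be the union of the retained cells at level $j_1$. Put $\lambda=1/q(F)$ on each such cell $F$, and $\lambda=0$ elsewhere. For $z,z'\in S$, we have $E\lambda(z)=1$ and $E\lambda(z)\lambda(z')=1/q(F)$, where $F$ is their last common cell. Consequently
$$\operatorname{Cov}\{\lambda(z),\lambda(z')\}\le\sum_{j=2k}^{j_1}\sum_{F\in\mathcal A_j}\frac{1_F(z)1_F(z')}{M_j\,\mu(F)}.$$
Integrate this with $z,z'$ drawn independently from the conditional law of $\xi$ given $X$. By (9) and Hölder's inequality,
$$E\|\mathcal E(\lambda-1_S)\|_2^2\le\sum_jM_j^{-1}\sum_{F\in\mathcal A_j}\mu(F)^{1-2/\sigma^2}\le\sum_jM_j^{-1}|\mathcal A_j|^{2/\sigma^2}\le e_k.$$

The expected number of retained cells at level $j$ is at most $M_j$. Hence the probability that some level retains more than $M_j^2$ cells is at most $e_k$. Once $e_k<1/2$, we can therefore fix a realization that retains at most $M_j^2$ cells at every level and satisfies
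$$\|\mathcal E(\lambda-1_S)\|_1\le\sqrt{2e_k}.$$
Take $\pi_0$ proportional to $\lambda\mu$. Since $\mu(S)\ge1/2$, the distance in (a) is at most $2\sqrt{2e_k}$.

*Step 3: width.* Partition $t(S_0)$ trivially at levels $i\le k$, and by the restriction of $\mathcal A_{i+k-1}$ at levels $i>k$. The latter has at most $M_{i+k-1}^2=2^{2^i}$ cells. Thus
$$\gamma_2(t(S_0))\le C2^{-k/2}W+C2^{k/2}\kappa.$$
By Gaussian concentration, $X_t=\langle t,x(\xi)-Ex(\xi)\rangle$ satisfies the increment condition in (7). Also $E|X_t|\le\kappa$. Taking $k$ large proves (a) and (b). ∎

### 6.5. Proof of Theorem 1

Write $J=J(K)$. The price is always at least one, so we may assume that $J$ exceeds any required absolute constant. Choose $D\in\mathcal D$ with $\Delta(D)\ge J/2$.

*Step 1: removal of directions in which the fit hardly moves.* The map $p=(x_D+x_{D/2})/2$ takes values in $D$. Write its Hermite expansion as $p(Z)=b+AZ+h(Z)$. Lemma 3 gives $\|b\|^2\le J$, $E\|h\|^2\le J$ and
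$$\operatorname{tr}A(I-A)\le2J+\tfrac14\operatorname{tr}(A_D-A_{D/2})^2\le2J+\tfrac14E\|x_D-x_{D/2}\|^2\le3J.$$
It also gives $\operatorname{tr}A\ge n-2\Psi(D)-3J$. Let $a_i$ be the eigenvalues of $A$, and put $N(t)=\#\{i:a_i\ge t\}$. Then
$$N(1/2)\ge\operatorname{tr}A-2\operatorname{tr}A(I-A)\ge n-2\Psi(D)-9J.\tag{10}$$

For $0<t\le1/2$, let $P_t$ project on the span of the eigenvectors with $a_i\ge t$. Put $Q=t^2A^{-1}P_t$, with the inverse taken on that span, so that $0\preceq Q\preceq tI$. By convexity,
$$\tilde p(z)=Ep\{Qz+(I-Q^2)^{1/2}Z\}\in D.$$
In an eigenbasis of $Q$, this operation multiplies each Hermite term of degree $d$ by a number in $[0,t^d]$. Hence $\tilde p(Z)=b+t^2P_tZ+\tilde h(Z)$, where $\tilde h$ has only terms of degree at least two and $E\|\tilde h\|^2\le t^4J$. It follows that
$$2\Psi\{t^{-2}(D-b)\}\le E\|Z-t^{-2}(\tilde p(Z)-b)\|^2\le n-N(t)+J.$$
On the other hand, Lemma 3(iii) and convexity of $v\mapsto\Psi(D-v)$ give
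$$\Psi\{t^{-2}(D-b)\}\ge\Psi(D)-\langle b_D,b\rangle-2J\log(1/t).$$
Since $\langle b_D,b\rangle\le J$, these inequalities and (10) imply
$$N(t)-N(1/2)\le J\{12+4\log(1/t)\}.$$

Take $\eta=10^{-7}$. Then
$$\sum_{a_i<\eta}a_i=\int_0^\eta\{N(t)-N(\eta)\}\,dt\le J\eta\{16+4\log(1/\eta)\}\le10^{-5}J.$$
Set $P=P_\eta$ and $P^\perp=I-P$. Let $V$ be the range of $P$, and let $\xi=PZ$ have law $\mu$. For both $D'=D$ and $D'=D/2$,
$$E\|x_{D'}(Z)-x_{D'}(\xi)\|^2\le E\langle x_{D'}(Z)-x_{D'}(\xi),P^\perp Z\rangle=\operatorname{tr}(P^\perp A_{D'})\le10^{-4}J.\tag{11}$$
By Lemma 3(i), the total variance of $P^\perp x_{D'}(Z)$ obeys the same bound. Therefore
$$E\big\|P^\perp\{x_{D'}(\xi)-Ex_{D'}(\xi)\}\big\|^2\le4\cdot10^{-4}J.\tag{12}$$
Finally,
$$E\|\xi-p(Z)\|^2=\|b\|^2+\operatorname{tr}(P-A)^2+E\|h\|^2\le(2+3/\eta)J,$$
and $E\|p(Z)-x_{D/4}(Z)\|^2\le2J\log4$. Thus
$$E\operatorname{dist}^2(\xi,D/4)\le C_0J.\tag{13}$$

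*Step 2: the covariance survives.* We claim that one of the sets $D_*\in\{D,D/2\}$ satisfies
$$m_*:=EU_{D_*}(\xi)+\|Ex_{D_*}(\xi)\|^2\ge J/10.\tag{14}$$
If $\|b_D\|^2\ge J/4$, this follows from (11) with $D_*=D$.

Otherwise $\Gamma(D)\ge J/4$. Note that $U_{D/2}=g_D-g_{D/2}$. Jensen's inequality gives $Eg_{D/2}(\xi)\le Eg_{D/2}(Z)$, while convexity and (11) give
$$Eg_D(Z)-Eg_D(\xi)\le E\langle x_D(Z),P^\perp Z\rangle\le10^{-4}J.$$
By Lemma 3(ii),
$$EU_{D/2}(\xi)\ge EU_{D/2}(Z)-10^{-4}J\ge\Gamma(D)/2-10^{-4}J.$$
This proves (14) with $D_*=D/2$.

*Step 3: a set of boundary points.* After translating and rescaling the data, we may assume that $K=D_*$. Write $x=x_K$, $y=y_K$ and $\bar x=Ex(\xi)=-Ey(\xi)$. By Lemma 3(ii) and $D/4\subset K/2$, both $\|y(z)\|^2$ and $\langle x(z),y(z)\rangle$ are at most $\operatorname{dist}^2(z,D/4)$. In particular, $\|\bar x\|^2\le C_0J$.

We also have
$$\langle y,x-\bar x\rangle\ge U_K-\langle y,\bar x\rangle.$$
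Under $\mu$, the right side has mean $m_*$ and variance at most $4m_*$, by Lemma 3(ii) and the Poincaré inequality. Let $S$ consist of the points $z\in V$ at which
$$\begin{aligned}
&\langle y,x-\bar x\rangle\ge J/20,&&\operatorname{dist}^2(z,D/4)\le10C_0J,\\
&\|P^\perp(x-\bar x)\|^2\le J/100,\qquad&&|\langle P^\perp\bar x,x-\bar x\rangle|\le J/100.
\end{aligned}$$
By (12)–(14) and the Markov and Chebyshev inequalities, these four conditions fail with probabilities at most $160/J$, $0.1$, $0.04$ and $10^4C_0/J$. Hence $\mu(S)\ge1/2$ for large $J$.

For $z\in S$, define
$$a_z(\theta)=\langle y(z),x(z)-\theta\rangle.$$
This affine function is nonnegative on $K$ and vanishes at $x(z)$. Because $P^\perp y(z)=-P^\perp x(z)$, the conditions defining $S$ imply that, for $z,z'\in S$,
$$a_z(x(z'))\ge\frac J{20}-\frac J{50}-|\langle Py(z),x(z')-\bar x\rangle|.\tag{15}$$

Apply Lemma 4 with $t=Py$ and $\kappa=\sqrt{10C_0J}$. Since $\xi=x(\xi)+y(\xi)$ and $x(\xi)\in K$,
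$$\langle Py(z),\xi\rangle=\langle y(z),\xi\rangle\le\langle y(z),x(z)\rangle+\|y(z)\|\,\|y(\xi)\|.$$
Therefore $W\le20C_0J$. Choose a sufficiently small absolute constant $\delta\le0.04$, and then take $J$ large. By Lemma 4(b), Markov's inequality and (15), the function
$$\chi(\theta)=\inf_{z\in S_0}a_z(\theta)$$
satisfies
$$\mu\{z':\chi(x(z'))\ge J/50\mid S\}\ge0.9.\tag{16}$$

*Step 4: the confidence problem.* The function $\chi$ is concave, finite and nonnegative on $K$. Take
$$\mathcal F=\{(\theta,t):\theta\in K,\ 0\le t\le\chi(\theta)\},\qquad R(\theta,t)=\theta,\qquad T(\theta,t)=t,\qquad\sigma=\sigma_\delta.$$
Let $CI\in\mathcal I_\alpha$. When $\chi(\theta)\ge J/50$, the parameters $(\theta,0)$ and $(\theta,J/50)$ generate the same law. Under that law $L(CI)\ge J/50$ with probability at least $1-2\alpha\ge0.6$.

By (16), this event has probability at least $0.54$ when $\theta=x(\zeta)$ and $\zeta\sim\mu(\cdot\mid S)$. By Lemma 4(a), it has probability at least $1/2$ when $\zeta\sim\pi_0$. Hence for some $z\in S_0$, the parameter $f=(x(z),0)$ satisfies
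$$E_fL(CI)\ge J/100.$$

For this $z$, the interval $[0,\ a_z(Y)+z_\alpha\sigma\|y(z)\|]$ belongs to $\mathcal I_\alpha$, because $\chi\le a_z$. Since $a_z(x(z))=0$,
$$L^*_\alpha(f)\le(z_\alpha+1)\sigma\|y(z)\|\le Cz_\alpha\sqrt J.$$
The ratio of the last two displays proves the theorem. ∎

### 6.6. Proof of Theorem 2

The ratio $\Phi(-2z)/\Phi(-z)$ decreases for $z>0$ and is below $1/4$ at $z_{0.2}$. Thus $\Phi(-r_j)\le4^{-j}\alpha$. Conditionally on $Y_1$, each endpoint of $CI_j$ fails with probability at most $\Phi(-r_j)$. Summing over $j$ proves coverage.

Let $\theta=Rf$, and take the first $j$ for which $r_j\ge\bar\Delta(\theta)^{1/2}$. Write $r=r_j$. Let $\hat{\mathcal C}(\cdot)$ be the cost function of $(\ell_j,u_j)$ at radius $rs$. Let $\mathcal C^*(\cdot)$ be the cost function of a bracket that is optimal at $\theta$ for the same radius.

The length of $CI_j$ is the positive part of $\hat{\mathcal C}(Y_2)$. Given $Y_1$, this variable is Gaussian, with mean $\hat{\mathcal C}(\theta)\ge0$ and standard deviation at most $\hat{\mathcal C}(\theta)/r$. As $r\ge1.68$,
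$$E\{L(CI_j)\mid Y_1\}\le\tfrac54\hat{\mathcal C}(\theta).$$
Apply Lemma 2 to the gaps of the two brackets, and use optimality at $\hat\theta_1$:
$$\hat{\mathcal C}(\theta)\le\Big(2+\frac{\rho_2}r\Big)\hat{\mathcal C}(\hat\theta_1)\le\Big(2+\frac{\rho_2}r\Big)\mathcal C^*(\hat\theta_1)\le\Big(2+\frac{\rho_2}r\Big)\Big(2+\frac{\rho_1}r\Big)\mathcal C^*(\theta).$$
The random factor has expectation at most $(2+\sqrt8)^2<24$. Lemma 1 now gives $E_fL(CI_*)\le60\,\omega(rs,f)$. Since $rs\le3\sigma\max\{z_\alpha,\bar\Delta(\theta)^{1/2}\}$, the theorem follows from the scaling inequality for $\omega$ and (4). ∎

### 6.7. Proof of Proposition 1

By scaling, take $\sigma=1$. Divide the design into $m=l^4$ consecutive blocks. Each block has $l$ left points, one middle point and $l$ right points. Let $Tf$ be the sum, over blocks, of the increment from the last left point to the middle point.

Put $d=1/(5l)$, and let $\epsilon_i$ be independent Bernoulli variables with mean $p=1/l$. Define nondecreasing functions by the following values on block $i$.

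| Function | Left points | Middle point | Right points |
|---|---|---|---|
| $f_\epsilon$ | $id$ | $id$ | $(i+\epsilon_i)d$ |
| $g_0$ | $id$ | $id$ | $(i+p)d$ |
| $g$ | $id$ | $(i+p)d$ | $(i+p)d$ |

Then $Tf_\epsilon=0$, $Tg=l^2/5$ and $\|Rg-Rg_0\|=1/5$. Let $\bar P$ be the average of the laws $P_{f_\epsilon}$, and let $\epsilon'$ be an independent copy of $\epsilon$. Using $e^v\le1+v+v^2$ for $|v|\le1$,
$$1+\chi^2(\bar P,P_{g_0})=\big[E\exp\{d^2l(\epsilon_1-p)(\epsilon_1'-p)\}\big]^m\le\exp(md^4l^2p^2)=e^{1/625}.$$
It follows that $\bar P$ and $P_g$ are within $0.11$ in total variation. Under $\bar P$, any $CI\in\mathcal I_\alpha$ therefore contains both $0$ and $l^2/5$ with probability at least $0.49$. Its average expected length is at least $0.09\,l^2$.

Now fix $\epsilon$. In each block with $\epsilon_i=0$, take the right average of the observations minus the left average. In each other block, take the observed increment used in $T$. Let $u(Y)$ be the sum of these terms. Monotonicity shows that $(0,u)$ is a bracket. Moreover,
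$$u(Rf_\epsilon)=0,\qquad\|\nabla u\|^2\le2l^3+2\sum_i\epsilon_i.$$
The interval $[0,u(Y)+z_\alpha\|\nabla u\|]$ shows that the average of $L_\alpha^*(f_\epsilon)$ is at most $2(z_\alpha+1)l^{3/2}$. The price is at least the ratio of the two averages, which is at least $c\sqrt l/z_\alpha$. ∎

### 6.8. Proof of Theorem 3

We first show that, for a compact convex set $M=-M$ and a matrix $B$ with $\|B\|\le1$,
$$\Psi(BM)\ge\Psi(M).\tag{17}$$
Mourtada (2023) proves a related contraction inequality for the Wills functional.

By rotation invariance and continuity, it suffices to treat diagonal $B$ with entries $\beta_i\in(0,1]$. Let $x,y$ be the fit and the residual for $B^tM$. Differentiating the minimum that defines $\psi$ gives
$$\frac d{dt}\Psi(B^tM)=-\sum_i(\log\beta_i)\,Ex_iy_i.$$
Symmetry gives $Ex_i=0$, so $Ex_iy_i=(A_{B^tM})_{ii}-\operatorname{Var}x_i\ge0$ by Lemma 3(i). This proves (17).

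The assumptions imply that $K$ is a closed pointed cone. Every member of $\mathcal D$ therefore has the form $D=K-\theta$ with $\theta\in K$. For $r=\sqrt m$, define an enlarged version of the region of Macbeath (1952) by
$$M=\Big\{\frac{d_1-d_2}2:\ d_1,d_2\in D,\ \Big\|\frac{d_1+d_2}2\Big\|\le r\Big\}.$$
This set is compact, convex and symmetric. It consists precisely of the finite sums $\sum_\lambda w_\lambda s_\lambda k_\lambda$ with
$$w_\lambda\ge0,\qquad|s_\lambda|\le1,\qquad\Big\|\sum_\lambda w_\lambda k_\lambda-\theta\Big\|\le r.$$
Replacing $s_\lambda$ by $2\varphi_\lambda s_\lambda$ preserves these conditions. Hence (6) implies $2M\subset V+BM$.

Let $P$ project on $V^\perp$. For every $t>0$, inequality (17) gives
$$\Psi(2tM)\ge\Psi(V+tBM)\ge\Psi(tPBM)-m/2\ge\Psi(tM)-m/2.\tag{18}$$
Write $x=x_M(Z)$, $y=y_M(Z)$ and $\zeta=\langle x,y\rangle=\max_{v\in M}|\langle v,y\rangle|$. By (18) and Lemma 3(ii),
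$$E\zeta\le m,\qquad E\zeta^2\le5m^2.$$

We now compare $D$ with $M$. Write $x=(d_1-d_2)/2$ as in the definition of $M$, and put $\bar d=(d_1+d_2)/2$. The pair $(\bar d,0)$ shows that $\bar d\in2M$.

For any $d\in D$, let $e=d-x$. The midpoint of $d$ and $d_2$ is $(e+\bar d)/2$. Shrinking this pair toward $0\in D$ shows that
$$(d-d_2)/2\in\{1+\|e\|/(2r)\}M.$$
Since $e=(d-d_2)-2x+\bar d$, we obtain $e\in(6+\|e\|/r)M$. Therefore
$$\|Z-d\|^2-\|y\|^2=\|e\|^2-2\langle e,y\rangle\ge-12\zeta-\zeta^2/r^2.$$
For $d=d_1$ we have $e=\bar d$, and the same difference is at most $r^2+4\zeta$. Thus $|\Psi(D)-\Psi(M)|\le Cm$.

The same argument, with radius $r/2$, compares $D/2$ with $M/2$. Together with Lemma 3(ii) and (18), these comparisons yield
$$\Gamma(D)\le2\{\Psi(D/2)-\Psi(D)\}\le Cm.$$
Lemma 3(iv) completes the proof. ∎

### 6.9. Proof of Theorem 4

(i) Put $k_\lambda=(\lambda I+H)^{-1}e$. Since $\langle e,k_\lambda\rangle\ge\lambda\|k_\lambda\|^2>0$, the convex hull of these vectors does not contain zero. For $p>0$, the matrix $B_p=(pI-H)(pI+H)^{-1}$ is a contraction. Direct multiplication gives
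$$k_\lambda-\frac{p-\lambda}{p+\lambda}B_pk_\lambda=\frac{2p}{p+\lambda}k_p.$$

Let $p_j=a(3/2)^{j-1}$, and let $m$ be the largest index with $p_m\le b$. Iterating the identity proves (6) with
$$B=\prod_{j\le m}B_{p_j},\qquad\varphi_\lambda=\prod_{j\le m}\frac{p_j-\lambda}{p_j+\lambda},\qquad V=\operatorname{span}\{B_{p_1}\cdots B_{p_{j-1}}k_{p_j}:j\le m\}.$$
For each $\lambda\in[a,b]$, one factor of $\varphi_\lambda$ has absolute value at most $1/5$, and the others have absolute value at most one. Thus $|\varphi_\lambda|\le1/5$, and Theorem 3 applies.

(ii) The mean set is generated by the vectors $(e^{-ui/n})_{0\le i<n}$, for $0\le u\le\Lambda$. The value $u=\infty$ represents the first coordinate vector $e_0$. Let $S$ be the lower shift matrix, and put
$$H=(I-S)(I+S)^{-1},\qquad e=(I+S)^{-1}e_0,\qquad W=\operatorname{diag}(2^{i/n}).$$
Because $\|S\|\le1$, the matrix $H+H^\top$ is positive semidefinite. With $q=e^{-(u+\log2)/n}$ and $\lambda=(1-q)/(1+q)$,
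$$(1+\lambda)Wk_\lambda=W(I-qS)^{-1}e_0=(e^{-ui/n})_{0\le i<n}.$$

Here $\lambda=\tanh\{(u+\log2)/(2n)\}$ ranges over an interval $[a,b]$ with $b/a\le C\min\{\Lambda,n\}$. The condition number of $W$ is at most two. By the proof of (i), the vectors $Wk_\lambda$ therefore satisfy (6) with $WV$, $WBW^{-1}/2$ and $2\varphi_\lambda$. This proves the upper bound.

For the lower bound, let $v_j$ be the normalized generator with $u=4^j$, for $1\le4^j\le\min\{\Lambda,n\}$. The number $m$ of these vectors has order $\log(1+\min\{\Lambda,n\})$. Since $\sum_{i<n}e^{-ui/n}\asymp n/u$ for $1\le u\le2n$,
$$\langle v_j,v_l\rangle\le C2^{-|j-l|},\qquad\Big\|\sum_jv_j\Big\|^2\le Cm.$$
All vectors in $K$ have nonnegative coordinates, and $\langle y_K,v_j\rangle\le0$. Hence
$$\langle x_K(Z),v_j\rangle\ge\max\{0,\langle Z,v_j\rangle\},\qquad\text{so}\qquad\langle b_K,v_j\rangle\ge(2\pi)^{-1/2}.$$
Summing over $j$ and applying the Cauchy–Schwarz inequality gives $J\ge\|b_K\|^2\ge cm$. ∎
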